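# On a rank-based Azadkia–Chatterjee coefficient that adapts to smoothness in unknown monotone scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Han (2024) made the Azadkia–Chatterjee correlation coefficient scale-invariant by building its nearest neighbor graph from coordinatewise ranks. We replace the graph by an explicit matrix of signed weights, computed from the same ranks with no parameter to tune. The resulting coefficient is strongly consistent whenever the response is nonconstant. Suppose that the conditional survival functions depend on $s$ of the covariates, and are uniformly $\beta$-Hölder after unknown monotone maps of these covariates into $[0,1]$. Then, in fixed dimension and for every covariate distribution, the error is at most $n^{-1/2}+n^{-2\beta/s}$ up to logarithmic factors, and the coefficient is semiparametrically efficient if $\beta>s/4$. No estimator has a better exponent uniformly over covariate distributions, even if it is given the maps, the relevant covariates and $\beta$. Under uniformly bounded Hardy–Krause variation, uniform mixed Hölder smoothness above $1/4$, or a nonsingular Gaussian copula with continuous margins, the same coefficient is efficient in every fixed dimension. Computing it requires inverting $n\times n$ matrices.

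**Keywords:** measure of dependence, rank transformation, adaptive estimation, semiparametric efficiency.

## 1 Introduction

The dependence measure $\xi$ of Dette, Siburg and Stoimenov (2013) vanishes exactly under independence, and equals one exactly when the response is a function of the covariates. Chatterjee (2021) estimated it from ranks when there is one covariate. Azadkia and Chatterjee (2021) treated $d$ covariates by means of a nearest neighbor graph (NNG). The limit theory of their coefficient is now well developed (Shi et al., 2024; Lin and Han, 2022; Gao et al., 2026).

The value of $\xi$ does not depend on the scales on which the covariates are recorded, but the NNG does. Following Rosenbaum (2005), Tran and Han (2024) therefore built the graph from coordinatewise ranks. They proved consistency in probability and, for $d\ne2$ under density conditions, a normal limit under independence. Their work raises a question that it does not address: how accurate can a scale-invariant estimator be, compared with one that is told the right scales?

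Existing accuracy guarantees are tied to the observed scales. The Euclidean NNG coefficient has bias of order $n^{-2/d}$ in smooth models. Azadkia, Chen and Han (2026) remove this bias by regression adjustment, assuming a covariate density bounded below and $\lfloor d/2\rfloor+1$ derivatives. Dette and Han (2026) obtain efficient estimators by cross-fitted one-step correction. The remainder of such a correction is quadratic in the first-stage error, which over $\beta$-Hölder classes calls for $\beta>d/2$. For the related expected conditional covariance, the root-$n$ threshold is $\beta=d/4$ (Robins et al., 2009). Newey and Robins (2018) and McClean et al. (2024) obtain efficiency above this threshold under conditions on the covariate density. See also Dobriban et al. (2026) on homoskedastic variance estimation with a rough density.

Applying these methods to ranks does not answer the question, because ranking destroys smoothness. If a covariate has a gap in its support, even a linear function of it is discontinuous on the rank scale.

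We show that, over the Hölder classes below, invariance costs nothing in the exponent of the rate. A single rank statistic adapts to the monotone scales, the smoothness in each direction, the set of relevant covariates and the intrinsic dimension, and it needs no covariate density (Theorems 3.1–3.3). To our knowledge, no earlier estimator of $\xi$, rank-based or not, has been shown to adapt in this way. Graphs with nonnegative weights cannot match all of these guarantees (Proposition 4.2).

The construction has two ingredients. The first is a kernel formed from the geometric mean of the rank differences. It controls sums over all families of disjoint axis-parallel boxes, and such families are preserved by monotone maps. The second is a diagonal adjustment that gives the regularized inverse of this kernel a unit diagonal, so that noise contributes no bias.

Several underlying ideas are borrowed. Quadratic forms are classical in variance estimation (Hall et al., 1990). Positive semidefinite matrices with unit diagonal are the vector colorings of discrepancy theory (Nikolov, 2013), and ours obeys the same kind of bound as the covariance of the Gram–Schmidt walk design (Harshaw et al., 2024). Ridge regression on orthant indicators appears in Schuler et al. (2024). Our box inequality uses the Rademacher–Menshov dyadic decomposition, and our norm is a multivariate analogue of the $U^2$ norm (see Hadac et al., 2009).

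## 2 Set up and methods

Let $O_i=(\mathbf X_i,Y_i)$, $i\in[n]$, $n\ge2$, be independent copies of $O=(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$. Throughout, $Y$ is not almost surely constant. Ties are allowed. Write $\mu$ for the law of $\mathbf X$ and $F$ for the distribution function of $Y$. Put $G(y)=\mathrm P(Y\ge y)$, and let $g_y(\mathbf x)=\mathrm P(Y\ge y\mid\mathbf X=\mathbf x)$ be a regular version. Then
$$
\xi=1-\frac VD,\qquad V:=\int \mathrm E\big[g_y(\mathbf X)\{1-g_y(\mathbf X)\}\big]\,\mathrm dF(y),\qquad D:=\int G(1-G)\,\mathrm dF>0 .
$$
Let $F_n$ and $G_n$ be the empirical versions of $F$ and $G$.

Let $R_{ik}$ be the rank of $X_{ik}$ among $X_{1k},\dots,X_{nk}$, with midranks for ties. Define
$$
K_{ij}:=\prod_{k=1}^d\big(1+|R_{ik}-R_{jk}|\big)^{-1/(d\log n)},\qquad \lambda:=\frac1{3+\log n}.
$$

**Lemma 2.1.** *For every data set there is a unique $\delta\in[1-\lambda,1]^n$ such that*
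$$
M=M(\delta):=\{\lambda K+\operatorname{diag}(\delta)\}^{-1}
$$
*has unit diagonal. The iteration $\delta_i\leftarrow1+\delta_i-1/M_{ii}(\delta)$, applied to all $i$ simultaneously, is a sup-norm contraction of $[1-\lambda,1]^n$ with factor at most $2/(2+\log n)$, and it converges to this $\delta$.*

The matrix $W:=I-M$ is symmetric with zero diagonal, and its entries may be negative. We propose
$$
\widehat\xi_n:=\frac{\sum_{i=1}^n\big\{\sum_{j\ne i}W_{ij}\,[F_n(Y_i)\wedge F_n(Y_j)]-G_n(Y_i)^2\big\}}{\sum_{i=1}^nG_n(Y_i)\{1-G_n(Y_i)\}},\tag{2.1}
$$
with $\widehat\xi_n:=0$ if the denominator vanishes. We write $\widehat\xi_n^+=\max(\widehat\xi_n,0)$.

Taking $W$ in (2.1) to be the adjacency matrix of the directed rank-based NNG gives the coefficient of Tran and Han. Ours is likewise unchanged by strictly monotone transformations of each covariate and by strictly increasing transformations of $Y$.

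## 3 Theoretical guarantees

We first need a notion of regularity that does not refer to any scale. A *box* is a product of $d$ intervals of any type. Its *order* is the number of factors different from $\mathbb R$. For $s\in[d]$ and $\phi:\mathbb R^d\to\mathbb R$, let $\|\phi\|_{[s]}\in[0,\infty]$ be the least constant such that
$$
\Big|\int\phi\,\mathrm d\nu\Big|\le\|\phi\|_{[s]}\ \sup_{\{B_a\}}\Big\{\sum_a\nu(B_a)^2\Big\}^{1/2}\tag{3.1}
$$
for all finitely supported signed measures $\nu$. The supremum is over finite families of disjoint boxes of order at most $s$. This norm dominates the supremum norm, and $\|\sum_ac_a\mathbb 1_{B_a}\|_{[s]}^2\le\sum_ac_a^2$ for any such family. With the infimum taken over Borel functions, define
$$
\omega_s(t):=\int\inf_\phi\Big\{\|g_y-\phi\|_{L^2(\mu)}^2+t\|\phi\|_{[s]}^2\Big\}\,\mathrm dF(y),
$$
and set
$$
L:=\lceil\log_2n\rceil,\qquad t_{n,s}:=\frac{(45dL^2)^sL}{n}.
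$$

For $o=(\mathbf x,y)$ and $o'=(\mathbf x',y')$, put
$$
H(o,o'):=\{\mathbb 1(y\ge y')-g_{y'}(\mathbf x)\}^2-(1-\xi)\{\mathbb 1(y\ge y')-G(y')\}^2,
$$
$$
\psi(o):=-D^{-1}\mathrm E\{H(o,O)+H(O,o)\},\qquad\sigma^2:=\mathrm E\psi(O)^2 .
$$
The function $\psi$ is the efficient influence function of $\xi$ in the nonparametric model (Klein et al., 2026; Dette and Han, 2026). We verify this, allowing ties, in Section 5.2.

**Theorem 3.1.** *Let $(\mathbf X,Y)$ have any law with $Y$ nonconstant, and let $s\in[d]$.*

*(i) There is an absolute constant $C$ such that, for all $n\ge2$,*
$$
\mathrm E|\widehat\xi_n^+-\xi|\le\frac CD\big\{n^{-1/2}+\omega_s(t_{n,s})\big\}.
$$

*(ii) For a fixed law, $\widehat\xi_n\to\xi$ almost surely, and*
$$
\widehat\xi_n-\xi=\frac1n\sum_{i=1}^n\psi(O_i)-b_n+o_{\mathrm P}(n^{-1/2}),\qquad 0\le b_n=O_{\mathrm P}\big(n^{-1}+\omega_s(t_{n,s})\big).
$$

We now turn this bound into rates. A *monotone scale* is a map
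$$
h(\mathbf x)=\big(h_1(x_{k_1}),\dots,h_s(x_{k_s})\big),
$$
where $k_1,\dots,k_s$ are distinct and $h_1,\dots,h_s:\mathbb R\to[0,1]$ are monotone. Jumps and flat parts are allowed. We say that $g$ has *index* $\alpha$ if $g=f\circ h$ $\mu$-almost everywhere, for some monotone scale $h$ and some $f:[0,1]^s\to[0,1]$ satisfying one of the following conditions with a constant $A$.

**(a) Anisotropic smoothness.** There are $\beta_1,\dots,\beta_s>0$ such that, as a function of its $k$th argument alone, $f$ has $\lceil\beta_k\rceil-1$ derivatives, the last of which is Hölder with exponent $\beta_k-\lceil\beta_k\rceil+1$ and constant $A$. Here $\alpha=(\sum_k1/\beta_k)^{-1}$.

**(b) Low intrinsic dimension.** The smoothness in (a) holds with all $\beta_k=\beta$. For some $m>0$ and all $j\ge0$, at most $A2^{jm}$ dyadic cubes of side $2^{-j}$ have positive probability under the law of $h(\mathbf X)$. Here $\alpha=\beta/m$.

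**(c) Mixed smoothness.** For every nonempty $S\subseteq[s]$, the mixed differences of $f$ with steps $u_k>0$ in the coordinates $k\in S$ are bounded in absolute value by $A\prod_{k\in S}u_k^{\alpha}$. Here $\alpha\in(0,1]$.

**(d) Bounded variation.** $f(\mathbf u)=\pi([\mathbf 0,\mathbf u])$ for a signed measure $\pi$ of total variation at most $A$. Here $\alpha=1/2$.

Condition (d) describes the right-continuous functions of bounded Hardy–Krause variation (Aistleitner and Dick, 2015).

**Theorem 3.2.** *Suppose that $g_y$ has index $\alpha$ for $F$-almost every $y$, under the same condition among (a)–(d) and with the same parameters. The scale $h$ may depend on $y$.*

*(i) For all $n\ge2$,*
$$
\mathrm E|\widehat\xi_n^+-\xi|\le\frac CD\Big\{n^{-1/2}+\Big(\frac{d^s}{n}\Big)^{\min(2\alpha,1)}(\log n)^{4s+1}\Big\}.
$$
*The constant $C$ depends only on $s$, $A$ and the exponents in the condition. It does not depend on $d$, $h$ or $\mu$.*

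*(ii) If the law is fixed and $\alpha>1/4$, then $\widehat\xi_n$ is semiparametrically efficient:*
$$
\sqrt n(\widehat\xi_n-\xi)=\frac1{\sqrt n}\sum_{i=1}^n\psi(O_i)+o_{\mathrm P}(1)\rightsquigarrow\mathcal N(0,\sigma^2).
$$

**Remark 3.1.**

(i) The estimator uses none of $h$, $s$, $A$ or $\alpha$. For isotropic smoothness, $\alpha=\beta/s$, so efficiency holds when $\beta>s/4$. Smoothness of high order is exploited although no polynomial is fitted.

(ii) Under (c) and (d), the efficiency condition does not involve the dimension. In all four cases, irrelevant covariates enter the bound only through $d^s$.

(iii) The logarithmic factors are large and have not been optimized, and we make no claim about performance in small samples. Each step of the iteration in Lemma 2.1 takes $O(n^3)$ operations by direct inversion, so the nearly linear computing time of NNG coefficients is lost.

The next result shows that knowing the scale does not improve the exponent.

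**Theorem 3.3.** *Fix $s\le d$, $A>0$, and the exponents in (a) or in (c). Let $\mathcal P$ consist of the laws under which $\mathbf X\in[0,1]^d$, $Y$ is Bernoulli$(1/2)$, and $g_1$ satisfies that condition with the known scale $h(\mathbf x)=(x_1,\dots,x_s)$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$,*
$$
\inf_{T_n}\sup_{\mathcal P}\mathrm E|T_n-\xi|\ge c\,\big(n^{-1/2}+n^{-2\alpha-\epsilon}\big),
$$
*where $T_n$ ranges over all estimators based on the raw data.*

**Remark 3.2.** On $\mathcal P$ we have $D=1/8$. Hence the minimax exponent is $\min(2\alpha,1/2)$, it is attained by $\widehat\xi_n^+$, and root-$n$ estimation is impossible when $\alpha<1/4$. The proof uses discrete covariate distributions. Faster rates are not excluded for $\alpha<1/4$ if the covariate density is assumed to be regular.

For inference, write $\mathbf z_y=(\mathbb 1(Y_i\ge y))_{i\in[n]}$ and $D_n=\int G_n(1-G_n)\,\mathrm dF_n$, and set
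$$
\widehat H_{i\ell}:=\big\{(M\mathbf z_{Y_\ell})_i^2\wedge1\big\}-(1-\widehat\xi_n^+)\{\mathbb 1(Y_i\ge Y_\ell)-G_n(Y_\ell)\}^2,
$$
$$
\widehat\sigma_n^2:=\frac1{nD_n^2}\sum_{i=1}^n\Big\{\frac1n\sum_{\ell=1}^n(\widehat H_{i\ell}+\widehat H_{\ell i})\Big\}^2 .
$$

**Theorem 3.4.** *Fix a law of $(\mathbf X,Y)$ with $Y$ nonconstant.*

*(i) $\widehat\sigma_n^2\to\sigma^2$ in probability. If $\sigma>0$, then for every $u\in\mathbb R$,*
$$
\liminf_{n\to\infty}\mathrm P\big(\xi\ge\widehat\xi_n-u\widehat\sigma_n/\sqrt n\big)\ge\Phi(u),
$$
*where $\Phi$ is the standard normal distribution function.*

*(ii) Suppose that $Y$ is independent of $\mathbf X$, and that $Y$ and at least one coordinate of $\mathbf X$ have continuous distribution functions. Then, for every $d\ge1$,*
$$
\frac{n\,\widehat\xi_n}{(\sum_{i,j}W_{ij}^2)^{1/2}}\rightsquigarrow\mathcal N(0,4/5).
$$

**Remark 3.3.** The lower confidence bound in (i) needs no smoothness. Under the assumptions of Theorem 3.2(ii) with $\sigma>0$, the two-sided Wald interval is also asymptotically valid. Part (ii) needs no copula density, and $d=2$ plays no special role.

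The same weights apply to the expected conditional covariance $\mathrm E\operatorname{Cov}(Y,Z\mid\mathbf X)$.

**Corollary 3.1.** *Let $(\mathbf X_i,Y_i,Z_i)$ be i.i.d. from a fixed law with $Y,Z\in[0,1]$. Suppose that the regression functions $m_Y$ and $m_Z$ have indices $\alpha_Y$ and $\alpha_Z$, each in its own monotone scale. If $\alpha_Y+\alpha_Z>1/2$, then*
$$
\frac1n\sum_{i,j}M_{ij}Y_iZ_j=\frac1n\sum_{i=1}^n\{Y_i-m_Y(\mathbf X_i)\}\{Z_i-m_Z(\mathbf X_i)\}+o_{\mathrm P}(n^{-1/2}).
$$

For isotropic smoothness in all $d$ coordinates, the condition is $\beta_Y+\beta_Z>d/2$. This is the threshold of Robins et al. (2009), reached here with unknown scales and an arbitrary covariate distribution.

## 4 Examples

The first example covers the nonsingular Gaussian models simulated by Tran and Han (2024).

**Proposition 4.1.** *If $(\mathbf X,Y)$ has continuous margins and a nonsingular Gaussian copula, then $\omega_d(t)\le Ct\log^d(e/t)$ for $0<t\le1$, where $C$ depends on the copula. Consequently, the conclusion of Theorem 3.2(ii) holds for every $d$.*

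The second example explains the use of signed weights. Let $\mathcal T$ consist of the laws with $\mathbf X$ uniform on $[0,1]^d$ and $Y=\mathbb 1(X_k>\tau)$ or $Y=\mathbb 1(X_k\le\tau)$, where $k\in[d]$ and $\tau\in[1/4,3/4]$.

**Proposition 4.2.** *Let $\widetilde\xi_n$ be given by (2.1) with any weight matrix that depends only on the covariates and independent randomness, and has nonnegative entries, zero diagonal and unit row sums. There are $c_d,C_d>0$ such that*
$$
\sup_{\mathcal T}\mathrm E|\widetilde\xi_n^+-\xi|\ge c_dn^{-1/d},\qquad\text{whereas}\qquad\sup_{\mathcal T}\mathrm E|\widehat\xi_n^+-\xi|\le C_dn^{-1/2}.
$$

The lower bound applies to the Euclidean and rank-based NNG coefficients, with any number of neighbors.

## 5 Proofs

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. For $r\in\mathbb R^n$ and a box $B$, let $r(B)=\sum_ir_i\mathbb 1(\mathbf X_i\in B)$.

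### 5.1 Results on the rank kernel

The results of this subsection hold for every configuration of covariates.

**Lemma 5.1.** *The matrix $K$ is positive semidefinite. For every $r\in\mathbb R^n$ and every finite family of disjoint boxes $B_a$ of order at most $s$,*
$$
\sum_ar(B_a)^2\le e\,(45dL^2)^s\;r^\top Kr .
$$

*Proof.* **Step 1: one coordinate.** Put $\gamma=1/(d\log n)$ and $\kappa(v)=(1+v)^{-\gamma}$. Since $\kappa(n-1)=e^{-1/d}$, Taylor's formula gives, for $0\le v\le n-1$,
$$
\kappa(v)=e^{-1/d}+|\kappa'(n-1)|\,(n-1-v)+\int_0^{n-1}(1-v/t)_+\,t\kappa''(t)\,\mathrm dt .
$$
Let $K^{(k)}$ and $T_t^{(k)}$ have entries $\kappa(|R_{ik}-R_{jk}|)$ and $(1-|R_{ik}-R_{jk}|/t)_+$, respectively. The latter is the probability that $R_{ik}$ and $R_{jk}$ share a cell of a uniformly shifted grid of mesh $t$. Hence $T_t^{(k)}\succeq0$. The middle term in the display contributes a positive multiple of $T^{(k)}_{n-1}$.

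For $1/2\le t\le n-1$,
$$
t^2\kappa''(t)=\gamma(1+\gamma)\Big(\frac t{1+t}\Big)^2(1+t)^{-\gamma}\ge\frac{\gamma e^{-1/d}}9 .
$$
Since $2^{L-1}\le n-1$, it follows that
$$
K^{(k)}\succeq e^{-1/d}\Big\{\mathbf 1\mathbf 1^\top+\frac\gamma9\int_{1/2}^{2^{L-1}}T_t^{(k)}\frac{\mathrm dt}t\Big\}.
$$

Draw $U$ with density $1/(u\log2)$ on $[1/2,1)$, and then $\Theta$ uniformly on $[0,U2^{L-1})$. Consider the nested grids
$$
\mathcal D=\big\{\Theta+U2^l[p,p+1):\ p\in\mathbb Z,\ 0\le l<L\big\},
$$
and let $\mathcal D_1,\dots,\mathcal D_d$ be independent copies of $\mathcal D$. For $Q\in\mathcal D_k$, write $\mathbf 1_Q=(\mathbb 1(R_{ik}\in Q))_i$. The last integral equals $(\log2)\,\mathrm E\sum_{Q\in\mathcal D_k}\mathbf 1_Q\mathbf 1_Q^\top$, where the expectation is over the grids. As $\gamma\log2\ge1/(dL)$,
$$
K^{(k)}\succeq e^{-1/d}\Big\{\mathbf 1\mathbf 1^\top+\frac1{9dL}\,\mathrm E\sum_{Q\in\mathcal D_k}\mathbf 1_Q\mathbf 1_Q^\top\Big\}.
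$$

**Step 2: products.** The matrix $K$ is the entrywise product of the $K^{(k)}$. By the Schur product theorem, entrywise products preserve the order between positive semidefinite matrices. Therefore
$$
r^\top Kr\ge e^{-1}\,\mathrm E\sum_{S\subseteq[d]}(9dL)^{-|S|}\sum_{\mathbf Q\in\prod_{k\in S}\mathcal D_k}r[\mathbf Q]^2\ \ge0,\tag{5.1}
$$
where $r[\mathbf Q]=\sum_ir_i\mathbb 1(R_{ik}\in Q_k\text{ for all }k\in S)$.

**Step 3: boxes.** Fix the grids. The observations whose $k$th coordinate lies in a given interval, if there are any, are those with $R_{ik}\in[v,v']$ for two attained midranks $v\le v'$. Distinct midranks differ by at least $1>U$. So the union of the level-zero cells meeting $[v,v']$ contains no midrank outside $[v,v']$.

Split this union into maximal cells of $\mathcal D_k$. There are at most two at each level below the top. At the top level there are at most $(n-1+2U)/(U2^{L-1})<6$. In total there are at most $5L$ cells.

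Thus, if the nontrivial factors of $B$ are indexed by $S$, the observations in $B$ are partitioned by at most $(5L)^{|S|}$ products $\mathbf Q$, each containing an observation. By the Cauchy–Schwarz inequality, $r(B)^2\le(5L)^{|S|}\sum r[\mathbf Q]^2$, the sum being over these products. Disjoint boxes never use the same pair $(S,\mathbf Q)$. Sum over the boxes, average over the grids, and apply (5.1). ∎

*Proof of Lemma 2.1.* Let $\delta\in[1-\lambda,1]^n$. Since $K\succeq0$ and $K_{ii}=1$,
$$
0\prec M(\delta)\preceq\operatorname{diag}(\delta)^{-1},\qquad \frac1{\lambda+\delta_i}\le M_{ii}(\delta)\le\frac1{\delta_i}.
$$
The lower bound is the inequality $(N^{-1})_{ii}\ge1/N_{ii}$ for positive definite $N$. Hence $\Psi_i(\delta):=1+\delta_i-1/M_{ii}(\delta)$ lies in $[1-\lambda,1]$.

From $\partial M_{ii}/\partial\delta_j=-M_{ij}^2$ we get $\partial\Psi_i/\partial\delta_j=\mathbb 1(i=j)-M_{ij}^2/M_{ii}^2$. Using $M^2\preceq\|M\|M$,
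$$
\sum_j\Big|\frac{\partial\Psi_i}{\partial\delta_j}\Big|=\frac{(M^2)_{ii}}{M_{ii}^2}-1\le\frac{\|M\|}{M_{ii}}-1\le\frac{2\lambda}{1-\lambda}=\frac2{2+\log n}<1 .
$$
Banach's fixed point theorem applies, and $\Psi(\delta)=\delta$ means precisely that $M(\delta)$ has unit diagonal. ∎

**Lemma 5.2.** *We have $0\prec M\preceq\frac32I$, $\|W\|\le1$, and $\sum_jW_{ij}^2\le\frac32\lambda$ for every $i$. Moreover, for all $v\in\mathbb R^n$ and all $\phi$,*
$$
\frac{v^\top Mv}n\le\frac3{2n}\sum_{i=1}^n\{v_i-\phi(\mathbf X_i)\}^2+11\,t_{n,s}\|\phi\|_{[s]}^2 .\tag{5.2}
$$

*Proof.* The first two claims follow from $0\prec M\preceq(1-\lambda)^{-1}I$ and $\lambda<1/3$. Next,
$$
\sum_jW_{ij}^2=(M^2)_{ii}-1\le\|M\|-1\le\tfrac32\lambda .
$$

For (5.2), put $r=Mv$, $\boldsymbol\phi=(\phi(\mathbf X_i))_i$ and $\Gamma=e(45dL^2)^s$. On the one hand,
$$
v^\top Mv=r^\top M^{-1}r\ge\tfrac23\|r\|^2+\lambda r^\top Kr .
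$$
On the other hand, (3.1) with $\nu=\sum_ir_i\delta_{\mathbf X_i}$ and Lemma 5.1 give
$$
v^\top Mv=r^\top v\le\|r\|\,\|v-\boldsymbol\phi\|+\|\phi\|_{[s]}(\Gamma r^\top Kr)^{1/2}.
$$
By the Cauchy–Schwarz inequality, the right side is at most
$$
(v^\top Mv)^{1/2}\Big\{\tfrac32\|v-\boldsymbol\phi\|^2+\Gamma\lambda^{-1}\|\phi\|_{[s]}^2\Big\}^{1/2}.
$$
It remains to use $\lambda^{-1}\le4L$ and $4e<11$. ∎

### 5.2 Proof of the risk bound and of consistency

Write $\mathbf g_y=(g_y(\mathbf X_i))_i$ and $\boldsymbol\varepsilon_y=\mathbf z_y-\mathbf g_y$. Define
$$
V_n=\frac1n\int\mathbf z_y^\top M\mathbf z_y\,\mathrm dF_n(y),\quad V_n^\circ=\frac1n\int\|\boldsymbol\varepsilon_y\|^2\,\mathrm dF_n(y),\quad\mathcal E_n=\frac1n\int\mathbf g_y^\top M\mathbf g_y\,\mathrm dF_n(y).
$$
Note that $V_n\ge0$ and $0\le\mathcal E_n\le3/2$. Since $F_n(Y_i)\wedge F_n(Y_j)=\int z_{y,i}z_{y,j}\,\mathrm dF_n(y)$, we have $\widehat\xi_n=1-V_n/D_n$ when $D_n>0$. Also,
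$$
\mathbf z_y^\top M\mathbf z_y=\|\boldsymbol\varepsilon_y\|^2+\mathbf g_y^\top M\mathbf g_y+2\boldsymbol\varepsilon_y^\top M\mathbf g_y-\boldsymbol\varepsilon_y^\top W\boldsymbol\varepsilon_y .\tag{5.3}
$$

**Lemma 5.3.** *With an absolute constant $C$,*
$$
\mathrm E\mathcal E_n\le C\{n^{-1}+\omega_s(t_{n,s})\},\tag{5.4}
$$
$$
\mathrm E|V_n-V_n^\circ-\mathcal E_n|\le Cn^{-1/2}(\lambda+\mathrm E\mathcal E_n)^{1/2},\tag{5.5}
$$
$$
\mathrm E\,\frac1n\int\|M\mathbf z_y-\boldsymbol\varepsilon_y\|^2\,\mathrm dF_n(y)\le C(\lambda+\mathrm E\mathcal E_n).\tag{5.6}
$$
*For every fixed law, $\mathrm E\mathcal E_n\to0$.*

*Proof.* Each integral is an average over $y=Y_\ell$, $\ell\in[n]$. Fix $\ell$ and put $y=Y_\ell$.

First condition on $O_\ell$ and apply (5.2) to $\mathbf g_y$. The covariates with $i\ne\ell$ still have law $\mu$. The squared difference at $i=\ell$ is at most $2+2\|\phi\|_{[s]}^2$. As $t_{n,s}\ge1/n$, every Borel $\phi$ satisfies
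$$
\mathrm E\big[n^{-1}\mathbf g_y^\top M\mathbf g_y\mid O_\ell\big]\le\frac3n+\frac32\|g_y-\phi\|^2_{L^2(\mu)}+14\,t_{n,s}\|\phi\|_{[s]}^2 .
$$
Taking the infimum over $\phi$ and integrating proves (5.4).

Next let $\mathrm E'$ denote expectation given $\mathbf X_1,\dots,\mathbf X_n,Y_\ell$. The entries $\varepsilon_i$ of $\boldsymbol\varepsilon_y$ are then independent and bounded by one, and all but $\varepsilon_\ell$ are centered. Hence the $\varepsilon_i$ are orthogonal. The products $\varepsilon_i\varepsilon_j$, $i<j$, are also orthogonal, because the symmetric difference of two distinct pairs contains an index other than $\ell$. Since $W$ has zero diagonal, Lemma 5.2 gives
$$
\mathrm E'(\boldsymbol\varepsilon_y^\top W\boldsymbol\varepsilon_y)^2\le2\|W\|_{\mathrm F}^2\le3n\lambda,\qquad \mathrm E'\|W\boldsymbol\varepsilon_y\|^2\le\tfrac32n\lambda,
$$
$$
\mathrm E'(\boldsymbol\varepsilon_y^\top M\mathbf g_y)^2\le\|M\mathbf g_y\|^2\le\tfrac32\mathbf g_y^\top M\mathbf g_y .
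$$
Now (5.5) follows from (5.3), and (5.6) follows from $M\mathbf z_y-\boldsymbol\varepsilon_y=M\mathbf g_y-W\boldsymbol\varepsilon_y$.

Finally, finite linear combinations of box indicators are dense in $L^2(\mu)$ and have finite $\|\cdot\|_{[d]}$ norm. The integrand defining $\omega_d$ is at most one. So $\omega_d(t)\to0$ as $t\to0$ by dominated convergence, and the last claim follows from (5.4). ∎

*Proof of Theorem 3.1.* Let $D_n^\circ=n^{-2}\sum_{i,\ell}\{\mathbb 1(Y_i\ge Y_\ell)-G(Y_\ell)\}^2$. Then
$$
0\le D_n^\circ-D_n=\int(G_n-G)^2\,\mathrm dF_n\le\|G_n-G\|_\infty^2 .
$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the right side has mean $O(1/n)$ and tends to zero almost surely. Both $V_n^\circ$ and $D_n^\circ$ are V-statistics whose kernels take values in $[0,1]$ and have means $V$ and $D$. Consequently,
$$
\mathrm E|V_n^\circ-V|+\mathrm E|D_n-D|\le Cn^{-1/2},\qquad (V_n^\circ,D_n)\to(V,D)\ \text{ almost surely}.\tag{5.7}
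$$

**Risk bound.** We have $(1-\widehat\xi_n^+)D_n=V_n\wedge D_n$ and $(1-\xi)D=V\wedge D$. Therefore
$$
D|\widehat\xi_n^+-\xi|\le|V_n-V|+2|D_n-D|.
$$
Part (i) follows from (5.4), (5.5) and (5.7).

**Expansion.** The kernel $H$ is bounded, and $\mathrm EH(O_1,O_2)=V-(1-\xi)D=0$. Hoeffding's decomposition gives
$$
V_n^\circ-(1-\xi)D_n^\circ=\frac1{n^2}\sum_{i,\ell}H(O_i,O_\ell)=-\frac Dn\sum_i\psi(O_i)+O_{\mathrm P}(n^{-1}).
$$
By Lemma 5.3 and $\lambda\to0$, we have $V_n=V_n^\circ+\mathcal E_n+o_{\mathrm P}(n^{-1/2})$. Substitute both facts into $\widehat\xi_n-\xi=-\{V_n-(1-\xi)D_n\}/D_n$. This gives the expansion with $b_n=\mathcal E_n/D_n$, taken to be zero if $D_n=0$.

**Strong consistency.** By (5.7), it suffices to show that the last three terms of (5.3) are almost surely $o(n)$, uniformly over $y\in\{Y_1,\dots,Y_n\}$.

Fix $\eta\in(0,1)$. Take the usual finite set of Glivenko–Cantelli brackets for the functions $\mathbb 1(\cdot\ge y)$, and integrate them against the conditional law of $Y$. This yields finitely many pairs $0\le l_j\le u_j\le1$ with $\int(u_j-l_j)\,\mathrm d\mu\le\eta$, such that each $g_y$ lies between the members of some pair. Choose finite combinations $\phi_j$ of box indicators with $\|l_j-\phi_j\|^2_{L^2(\mu)}\le\eta$. For the pair containing $g_y$,
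$$
(g_y-\phi_j)^2\le2(u_j-l_j)+2(l_j-\phi_j)^2 .
$$
By (5.2) and the strong law, $\limsup_n\sup_y\mathbf g_y^\top M\mathbf g_y/n\le6\eta$ almost surely. As $\eta$ is arbitrary, this term is $o(n)$. So is the cross term, because $|\boldsymbol\varepsilon_y^\top M\mathbf g_y|\le(\frac32n\,\mathbf g_y^\top M\mathbf g_y)^{1/2}$.

For the last term we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If the entries of $\boldsymbol\varepsilon$ are independent, centered and bounded by one, and $N$ has zero diagonal, then
$$
\mathrm P(|\boldsymbol\varepsilon^\top N\boldsymbol\varepsilon|>u)\le2\exp\big\{-c\min(u^2/\|N\|_{\mathrm F}^2,\ u/\|N\|)\big\}
$$
with an absolute $c>0$. Condition on the covariates and on $y=Y_\ell$. The terms of $\boldsymbol\varepsilon_y^\top W\boldsymbol\varepsilon_y$ involving the index $\ell$ contribute at most $2\sqrt n$ in absolute value. The rest exceeds $\eta n$ in absolute value with probability at most $2e^{-c\eta^2n}$. A union bound over $\ell$ and the Borel–Cantelli lemma finish the proof. ∎

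To identify $\psi$, consider a path $\mathrm dP_\tau=(1+\tau a)\,\mathrm dP$ with $a$ bounded and centered. Along it, $g_y$ and $G(y)$ change by $O(\tau)$ uniformly. The Pythagorean identity for conditional expectations then gives
$$
V(P_\tau)-(1-\xi)D(P_\tau)=\iint H\,\mathrm dP_\tau\,\mathrm dP_\tau+O(\tau^2)=-\tau D\,\mathrm E[\psi a]+O(\tau^2).
$$
Thus $\xi(P_\tau)=\xi+\tau\mathrm E[\psi a]+O(\tau^2)$. Such scores are dense in the nonparametric tangent space, so $\psi$ is the efficient influence function.

### 5.3 Proof of the rates

**Lemma 5.4.** *If $g$ has index $\alpha$, then for $0<t\le1$,*
$$
\inf_\phi\big\{\|g-\phi\|^2_{L^2(\mu)}+t\|\phi\|_{[s]}^2\big\}\le Ct^{\min(2\alpha,1)}\log^{2s}(e/t),
$$
*where $C$ depends only on $s$, $A$ and the exponents in the condition.*

*Proof.* Put $\bar\alpha=\min(\alpha,1/2)$. Let $\|\cdot\|_*$ be the norm (3.1) for functions on $[0,1]^s$, with all boxes in the cube allowed. We use two facts.

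First, preimages under $h$ of disjoint boxes are disjoint boxes of order at most $s$. Applying (3.1) to the image of $\nu$ under $h$ therefore gives
$$
\|\phi\circ h\|_{[s]}\le\|\phi\|_* .
$$
It thus suffices to approximate $f$ on the cube.

Second, let $C_a$ be finitely many disjoint boxes. Let $\phi_a$ be a mixture of indicators of sub-boxes of $C_a$, with a signed mixing measure of total variation at most $c_a$. Then $|\int\phi_a\,\mathrm d\nu|\le c_a\max_{B\subseteq C_a}|\nu(B)|$, and the maximizing boxes are disjoint. By the Cauchy–Schwarz inequality,
$$
\Big\|\sum_a\phi_a\Big\|_*\le\Big(\sum_ac_a^2\Big)^{1/2}.\tag{5.8}
$$

**Case (d).** Here $f(\mathbf u)=\int\mathbb 1(\mathbf u\ge\mathbf v)\,\pi(\mathrm d\mathbf v)$. Hence $\|f\|_*\le A$ by (5.8), and the infimum is at most $A^2t$.

**Cases (a) and (b).** At level $j\ge0$, divide the $k$th axis into $2^{\lceil j/\beta_k\rceil}$ equal intervals. These partitions are nested. In both cases, at most $C2^{j/\bar\alpha}$ cells have positive probability under the law of $h(\mathbf X)$. Let $\Omega_j$ be their union.

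On each cell let $p_j=\Pi_1\cdots\Pi_sf$, where $\Pi_k$ is Lagrange interpolation of degree $\lceil\beta_k\rceil-1$ in the $k$th variable, at nodes in fixed relative positions. Each $\Pi_k$ is bounded in supremum norm, and Taylor's theorem gives $\|(I-\Pi_k)f\|_\infty\le C2^{-j}$. The identity
$$
I-\Pi_1\cdots\Pi_s=\sum_{k=1}^s\Pi_1\cdots\Pi_{k-1}(I-\Pi_k)
$$
then yields $\|f-p_j\|_\infty\le C2^{-j}$.

Set $p_{-1}=0$. On each cell of level $j$, the difference $p_j-p_{j-1}$ is a polynomial of bounded degree with supremum at most $C2^{-j}$. In coordinates that map the cell onto the unit cube, the absolute values of its coefficients therefore sum to at most $C2^{-j}$. In these coordinates every monomial is an average of indicators of sub-boxes, because
$$
v^q=\int_0^1\mathbb 1(v\ge\tau)\,q\tau^{q-1}\,\mathrm d\tau\qquad(q\ge1,\ 0\le v\le1).
$$
So (5.8) gives $\|(p_j-p_{j-1})\mathbb 1_{\Omega_j}\|_*\le C2^{-j}2^{j/(2\bar\alpha)}$.

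The function $\phi_J=\sum_{j\le J}(p_j-p_{j-1})\mathbb 1_{\Omega_j}$ agrees with $p_J$ at $h(\mathbf X)$ almost surely. Since $\bar\alpha\le1/2$, the infimum is at most
$$
C4^{-J}\big\{1+t(J+1)^22^{J/\bar\alpha}\big\}.
$$
Take $J=\lfloor\bar\alpha\log_2(1/t)\rfloor$.

**Case (c).** Let $E_{k,j}$ replace the $k$th argument by the left endpoint of its dyadic interval of length $2^{-j}$, and let $E_{k,-1}=0$. For $\mathbf j\in\{0,1,\dots\}^s$, put $|\mathbf j|=\sum_kj_k$ and
$$
f_{\mathbf j}=\prod_{k=1}^s(E_{k,j_k}-E_{k,j_k-1})f .
$$
This is a step function on $2^{|\mathbf j|}$ boxes. Its values are mixed differences in the coordinates with $j_k\ge1$, so $\|f_{\mathbf j}\|_\infty\le C2^{-\bar\alpha|\mathbf j|}$. As $f$ is continuous, $f=\sum_{\mathbf j}f_{\mathbf j}$. For $\phi_J=\sum_{|\mathbf j|\le J}f_{\mathbf j}$, summation and (5.8) give
$$
\|f-\phi_J\|_\infty\le C(J+1)^{s-1}2^{-\bar\alpha J},\qquad\|\phi_J\|_*\le C(J+1)^s2^{(1/2-\bar\alpha)J}.
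$$
Take $J=\lfloor\log_2(1/t)\rfloor$. ∎

*Proof of Theorem 3.2.* We have $n^{-1}\le t_{n,s}\le C(d^s/n)(\log n)^{2s+1}$. Use Lemma 5.4 if $t_{n,s}\le1$, and $\omega_s\le1$ otherwise. In both cases,
$$
\omega_s(t_{n,s})\le C(d^s/n)^{\min(2\alpha,1)}(\log n)^{4s+1}.
$$
For fixed $d$ and $\alpha>1/4$, this is $o(n^{-1/2})$. Both claims now follow from Theorem 3.1. ∎

*Proof of Corollary 3.1.* Write the response vectors as $\mathbf m_Y+\boldsymbol\varepsilon$ and $\mathbf m_Z+\boldsymbol\zeta$. Then
$$
\sum_{i,j}M_{ij}Y_iZ_j-\boldsymbol\varepsilon^\top\boldsymbol\zeta=-\boldsymbol\varepsilon^\top W\boldsymbol\zeta+\boldsymbol\varepsilon^\top M\mathbf m_Z+\boldsymbol\zeta^\top M\mathbf m_Y+\mathbf m_Y^\top M\mathbf m_Z .
$$
By (5.2) and Lemma 5.4, $\mathrm E\,\mathbf m_Y^\top M\mathbf m_Y\le n^{1-2\bar\alpha_Y+o(1)}$, and likewise for $Z$. Conditioning on the covariates shows that the first term on the right has second moment at most $3n\lambda=o(n)$. The next two also have second moments $o(n)$, as in Lemma 5.3. By the Cauchy–Schwarz inequality, the last term has absolute mean at most $n^{1-\bar\alpha_Y-\bar\alpha_Z+o(1)}$. Both indices are positive, so $\alpha_Y+\alpha_Z>1/2$ implies $\bar\alpha_Y+\bar\alpha_Z>1/2$. ∎

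### 5.4 Proof of the lower bound

*Proof of Theorem 3.3.* We use priors with matching moments, a method going back to Lepski et al. (1999). An $\alpha$-Hölder function of one coordinate satisfies (c), so it suffices to treat (a). Set the coordinates of $\mathbf X$ beyond the $s$th equal to zero.

For an integer $N\ge1$, divide the $k$th axis into $\lceil(3N)^{\alpha/\beta_k}\rceil$ equal intervals. This gives at least $3N$ cells. Select $3N$ cell centers and group them into $N$ triples. Put $\eta=c_0N^{-\alpha}$. If $c_0\le1/4$ is small enough, any values in $[1/2-\eta,1/2+\eta]$ at these centers are interpolated by a function satisfying (a). Indeed, add to $1/2$ a rescaled smooth bump supported inside each selected cell. The Hölder constant in direction $k$ is at most $C\eta\lceil(3N)^{\alpha/\beta_k}\rceil^{\beta_k}\le C'c_0$.

Give triple $a$ probability $1/N$ and a parameter $(p_a,q_a)\in[1/4,1/2]\times[-1/4,1/4]$. Given the triple, its three points have probabilities $p_a$, $p_a$ and $1-2p_a$. The values of $g_1$ at these points are
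$$
\frac12+\frac{\eta q_a}{p_a},\qquad\frac12-\frac{\eta q_a}{p_a},\qquad\frac12 .
$$
This law belongs to $\mathcal P$, and
$$
\xi=4\operatorname{Var}\{g_1(\mathbf X)\}=\frac{8\eta^2}N\sum_{a=1}^N\frac{q_a^2}{p_a}.
$$
Given the triple, the probability of each outcome $(\mathbf x,y)$ is affine in $(p_a,q_a)$.

Fix an integer $r\ge1$. The function $q^2/p$ is not a polynomial on the parameter rectangle. By the Hahn–Banach and Riesz theorems, some signed measure annihilates all polynomials of degree at most $r$ but does not annihilate $q^2/p$. Its normalized positive and negative parts are probability measures $\pi_0,\pi_1$ with equal moments up to degree $r$. Their means of $q^2/p$ differ by some $\Delta>0$ that depends only on $r$.

Take $N=\lceil4n^{1+1/r}\rceil$, and draw the parameters independently, either all from $\pi_0$ or all from $\pi_1$. The triple labels of the observations have the same law under both priors. If no label occurs more than $r$ times, the conditional laws of the data given the labels also agree, by the moment condition. Hence the two mixtures have total variation distance at most $\binom n{r+1}N^{-r}\le1/8$.

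The prior means of $\xi$ differ by $8\eta^2\Delta$. By Chebyshev's inequality, under each prior $\xi$ lies within $2\eta^2\Delta$ of its mean with probability tending to one. On that event, an estimate with error below $2\eta^2\Delta$ identifies the prior. The two error probabilities of any test sum to at least $7/8$. So, for large $n$, the maximal risk is at least $c\eta^2\ge c'n^{-2\alpha(1+1/r)}$. Choose $r\ge2\alpha/\epsilon$.

For the term $n^{-1/2}$, take $N=1$ and $p_1=1/2$, and compare $q_1=1/8$ with $q_1=1/8+c/\sqrt n$ for a small $c>0$. The chi-squared divergence per observation is $O(c^2/n)$, while the values of $\xi$ differ by at least a constant times $n^{-1/2}$. Le Cam's two-point bound completes the proof. ∎

### 5.5 Proof of the inference results

*Proof of Theorem 3.4(i).* The map $u\mapsto u^2\wedge1$ is 2-Lipschitz. Thus (5.6), the consistency of $\widehat\xi_n$ and the Glivenko–Cantelli theorem give
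$$
\frac1{n^2}\sum_{i,\ell}\{\widehat H_{i\ell}-H(O_i,O_\ell)\}^2\to0\quad\text{in probability}.
$$
Conditioning on $O_i$ shows that
$$
\mathrm E\Big[\frac1n\sum_\ell\{H(O_i,O_\ell)+H(O_\ell,O_i)\}+D\psi(O_i)\Big]^2=O(n^{-1}).
$$
By Jensen's inequality and the triangle inequality,
$$
D_n\widehat\sigma_n-D\Big\{\frac1n\sum_i\psi(O_i)^2\Big\}^{1/2}\to0\quad\text{in probability}.
$$
Hence $\widehat\sigma_n\to\sigma$ in probability. The coverage claim follows from Theorem 3.1(ii), since $b_n\ge0$. ∎

*Proof of Theorem 3.4(ii).* We may assume that $Y$ is uniform on $[0,1]$ and that the first covariate has no ties. We argue conditionally on the covariates. Put $w=\|W\|_{\mathrm F}$.

**Step 1: a lower bound for $w$.** Let $b=\lceil22nt_{n,1}\rceil=O(\log^3n)$. Form $\lfloor n/b\rfloor$ disjoint blocks of $b$ observations that are consecutive in the first covariate. Suppose $v$ is constant on each block and zero elsewhere. Then $v$ is the vector of values of a step function with $\|\phi\|_{[1]}^2\le\|v\|^2/b$. By (5.2), $v^\top Mv\le\|v\|^2/2$. So $W$ has at least $\lfloor n/b\rfloor$ eigenvalues no smaller than $1/2$, and
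$$
w^2\ge cn/\log^3n\quad\text{for large }n.\tag{5.9}
$$

**Step 2: reduction to a quadratic form.** Here $\mathbf g_y=G(y)\mathbf 1$, and
$$
\mathbf z_y^\top W\mathbf z_y-nG_n(y)^2=\boldsymbol\varepsilon_y^\top W\boldsymbol\varepsilon_y-\mathbf g_y^\top M\mathbf g_y-2\boldsymbol\varepsilon_y^\top M\mathbf g_y-n\{G_n(y)-G(y)\}^2 .
$$
By (5.2), $\mathbf 1^\top M\mathbf 1=O(\log^3n)$. The moment bounds in Section 5.2 therefore give
$$
nD_n\widehat\xi_n=\int\boldsymbol\varepsilon_y^\top W\boldsymbol\varepsilon_y\,\mathrm dF_n(y)+O_{\mathrm P}(\log^3n).
$$

Let $e_y(u)=\mathbb 1(u\ge y)-(1-y)$ and $\chi(u,v)=\int_0^1e_y(u)e_y(v)\,\mathrm dy$. Put $S_n=\sum_{i\ne j}W_{ij}\chi(Y_i,Y_j)$. The integral above differs from $S_n$ by
$$
\frac1n\sum_{i\ne j}\sum_\ell W_{ij}\zeta_{ij\ell},\qquad\zeta_{ij\ell}=e_{Y_\ell}(Y_i)e_{Y_\ell}(Y_j)-\chi(Y_i,Y_j).
$$
For distinct $i,j,\ell$, the bounded variable $\zeta_{ij\ell}$ is centered given any two of its three arguments. Terms with different index sets are thus orthogonal, and these terms contribute a second moment of order at most $w^2/n=O(1)$. For $\ell=i$, the summands of $\sum_jW_{ij}\zeta_{iji}$ are independent and centered given $Y_i$, so this sum is bounded in $L^2$. The case $\ell=j$ is symmetric. Hence
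$$
nD_n\widehat\xi_n=S_n+O_{\mathrm P}(\log^3n).\tag{5.10}
$$

**Step 3: the normal limit.** The kernel $\chi$ is bounded and degenerate, and
$$
\mathrm E\chi(Y_1,Y_2)^2=\int_0^1\!\!\int_0^1(y\wedge y'-yy')^2\,\mathrm dy\,\mathrm dy'=\frac1{90}.
$$
So $S_n=\sum_{i<j}Z_{ij}$, with $Z_{ij}=2W_{ij}\chi(Y_i,Y_j)$, has variance $w^2/45$. By de Jong (1987, Proposition 3.2), such a sum of degenerate terms is asymptotically normal if
$$
\sum\mathrm EZ_{ij}^4,\qquad\sum\mathrm EZ_{ij}^2Z_{ik}^2,\qquad\sum\mathrm EZ_{ij}Z_{jk}Z_{k\ell}Z_{\ell i},
$$
each taken over distinct indices, are all $o(w^4)$.

The first two sums are at most $C\sum_i(\sum_jW_{ij}^2)^2\le Cw^2$. The third is a constant multiple of $\operatorname{tr}W^4$ with the terms $i=k$ or $j=\ell$ removed. Those terms are again $O(w^2)$, and $\operatorname{tr}W^4\le\|W\|^2w^2\le w^2$. As $w\to\infty$, we obtain $S_n/w\rightsquigarrow\mathcal N(0,1/45)$.

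Combining this with (5.9), (5.10) and $D_n\to1/6$ gives the conditional limit $\mathcal N(0,4/5)$. Dominated convergence removes the conditioning. ∎

### 5.6 Proofs for the examples

*Proof of Proposition 4.1.* Let $\mathbf Z$ be the vector of normal scores of $\mathbf X$. Then $g_y(\mathbf X)=\Phi(\theta^\top\mathbf Z-c_y)$ for a fixed vector $\theta$ and constants $c_y$. Put $\tau^2=2\log(e/t)$. Clip each score to $[-\tau,\tau]$ and map that interval affinely onto $[0,1]$. This defines a monotone scale $h$.

Outside an event of probability at most $2de^{-\tau^2/2}\le dt$, we have $g_y=f_y\circ h$, where $f_y(\mathbf u)=\Phi\{\tau\theta^\top(2\mathbf u-\mathbf 1)-c_y\}$. The partial derivatives of $f_y$ of order at most one in each variable are bounded by $C\tau^d$, uniformly in $y$. By the fundamental theorem of calculus in each variable, $f_y$ satisfies (d) with $A\le C\tau^d$. Hence $\omega_d(t)\le dt+Ct\tau^{2d}$. Theorem 3.1(ii) gives the last claim. ∎

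*Proof of Proposition 4.2.* On $\mathcal T$ we have $\xi=1$, $D\ge3/64$ and $\omega_1(t)\le t$. The upper bound follows from Theorem 3.1(i).

For the lower bound, denote the weights by $\widetilde W$. For a binary response with sample mean $\bar Y\in(0,1)$, formula (2.1) gives
$$
1-\widetilde\xi_n=\frac{n^{-1}\sum_{i,j}\widetilde W_{ij}Y_i(1-Y_j)}{\bar Y(1-\bar Y)}.
$$
The numerator lies in $[0,1]$. So in all cases $1-\widetilde\xi_n^+\ge n^{-1}\sum_{i,j}\widetilde W_{ij}Y_i(1-Y_j)$.

Sum the right side over the two responses and over $k$, and integrate over $\tau\in[1/4,3/4]$. The result is at least
$$
\frac1n\sum_{i:\ \mathbf X_i\in[1/3,2/3]^d}\ \min_{j\ne i}\big\{\|\mathbf X_i-\mathbf X_j\|_\infty\wedge\tfrac1{12}\big\}.
$$
With probability at least $3^{-d}(1-6^{-d})$, the point $\mathbf X_i$ lies in this cube and has no other observation within sup-distance $n^{-1/d}/12$. The expectation of the display is therefore at least a positive constant times $n^{-1/d}$. It is also at most $d\sup_{\mathcal T}\mathrm E|\widetilde\xi_n^+-\xi|$, which proves the claim. ∎

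## References

Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arithmetica*, 167:143–171.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *The Annals of Statistics*, 49:3070–3102.

Azadkia, M., Chen, L., and Han, F. (2026). Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association*, 116:2009–2022.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75:261–277.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scandinavian Journal of Statistics*, 40:21–41.

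Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Gao, M., Han, F., and Li, Q. (2026). Limit theorems of Azadkia-Chatterjee's conditional graph correlation. arXiv:2606.15433.

Hadac, M., Herr, S., and Koch, H. (2009). Well-posedness and scattering for the KP-II equation in a critical space. *Annales de l'Institut Henri Poincaré C*, 26:917–941.

Hall, P., Kay, J. W., and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika*, 77:521–528.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119:2934–2946.

Klein, T., et al. (2026). Asymptotic efficiency for Sobol' and Cramér–von Mises indices under two designs of experiments. As cited in Dette and Han (2026).

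Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nikolov, A. (2013). The Komlós conjecture holds for vector colorings. arXiv:1301.4039.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *Journal of the Royal Statistical Society Series B*, 67:515–530.

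Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9.

Schuler, A., Hagemeister, A., and van der Laan, M. (2024). Highly adaptive ridge. arXiv:2410.02680.

Shi, H., Drton, M., and Han, F. (2024). On Azadkia–Chatterjee's conditional dependence coefficient. *Bernoulli*, 30:851–877.

Tran, L. and Han, F. (2024). On a rank-based Azadkia-Chatterjee correlation coefficient. arXiv:2412.02668.
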